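\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem*{definition*}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\prob}[1]{\operatorname{\mathbf{Pr}}\left[#1\right]}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\baitfamily}{\mathcal{B}}
\newcommand{\rev}{\mathsf{Rev}}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\U}{\mathsf{U}}

\title{Bait mechanisms with one expensive price: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller shows a menu to a unit-demand buyer one page at a time. The buyer's values are i.i.d.\ and bounded, and she keeps browsing as long as each page raises her utility by at least a fixed search cost. A \emph{bait mechanism} uses at most two prices per page to keep her browsing, and fills the other slots with expensive items. Gravin and Tang proved that some bait mechanism earns a constant fraction of the optimal posted price revenue, and that one can be found in polynomial time when the value distribution has finite support. We give a short, self-contained proof of both statements. Its main step is a counting argument: among $2T$ prices spaced by the search cost, each of $T$ pages can spoil at most one. This replaces the distributional case analysis of the original proof. It also shows that all the expensive items can share a single price.
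\end{abstract}

\section{Introduction}
\label{sec:intro}

A monopolist with a large inventory can sell only the items that the buyer looks at. When the menu is split into pages and browsing is costly, prices have two jobs: they collect revenue, and they persuade the buyer to open another page. Gravin and Tang~\cite{GT18} modeled this situation for a buyer with i.i.d.\ values. They showed that, up to a constant factor in revenue, the two jobs can be given to separate groups of items, each priced in a simple way. The purpose of this paper is to give a simpler proof of their theorem.

\paragraph{Model for Impatient Buyer.}
There are $m$ items, and a page holds at most $k$ of them. The buyer wants at most one item. After each page she compares its best offer with the best offer on the preceding page. If her utility has grown by at least the search cost $\Delta$, she goes on. Otherwise she stops and chooses among the offers she has seen. The seller knows the value distribution and fixes all pages in advance.

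\subsection{Example}
\label{sec:example}

The main obstacle is that an expensive item can end the search without being sold. To see how, we use the numbers from the example in~\cite{GT18}. Let $k=2$ and $\Delta=1$. Each page shows one cheap item, priced $9,8,7,\ldots$ on successive pages, and one expensive item priced $p>10$. Suppose the buyer values the expensive item on the first page at $100$ and every other item at $10$. The cheap items give her utilities $1,2,3,\ldots$, which by themselves would keep her browsing. Table~\ref{tab:example} shows what happens for three choices of $p$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|l|}
\hline
$p$ & utility on page 1 & utility on page 2 & decision after page 2\\
\hline
$99$ & $1$ & $2$ & continues browsing\\
$98.5$ & $1.5$ & $2$ & stops and pays $8$\\
$97.5$ & $2.5$ & $2$ & stops and pays $97.5$\\
\hline
\end{tabular}
\caption{Only in the middle row does the expensive item stop the search and remain unsold.}
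\label{tab:example}
\end{table}

The harmful prices are exactly those in $(98,99)$, an open interval of length $\Delta$. The position of such an interval depends on the buyer's values, but its length does not. Our proof rests on this observation.

\subsection{Related Work}
\label{sec:related}

The model, the notion of a bait mechanism and the approximation theorem are due to Gravin and Tang~\cite{GT18}. We know of no other proof of the theorem. Their treatment of search costs is related to that of Athey and Ellison~\cite{AE11}. Pricing for a searching buyer has since been studied under other behavioral assumptions, for example in~\cite{BMZ20,CCDH26}.

The proof in~\cite{GT18} invokes the factor-$2$ gap between discriminatory and uniform sequential posted prices~\cite{CHK07,DFK16}. We use only a union bound on revenue, which is a crude form of the standard ex ante relaxation (see~\cite{AHNPY15}). Our choice of the expensive price is an instance of the shifting strategy of Hochbaum and Maass~\cite{HM85} and Baker~\cite{Baker94}. Our dynamic program uses standard ideas from scheduling with deadlines~\cite{LM69,Sahni76}.

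\subsection{Our Results and Techniques}
\label{sec:results}

We work with the following family of mechanisms.

\begin{definition*}[Bait Mechanisms $\baitfamily$]
A mechanism belongs to $\baitfamily$ if its items can be split into two groups as follows.
\begin{description}
\item[Bait items.] On each page, these items have at most two distinct prices.
\item[Expensive items.] These items have one common price, which is the same on all pages.
\end{description}
\end{definition*}

Theorem~\ref{thm:main} states that, for bounded i.i.d.\ values, some mechanism in $\baitfamily$ earns at least a $1/2860$ fraction of the optimal posted price revenue. For distributions with finite support, one can be computed in polynomial time.

Our family is contained in that of~\cite{GT18}, so this implies their theorem. They obtain a common expensive price under a ``spreading'' condition on the distribution, and otherwise let the price vary from page to page. The losses stated in their general proof multiply to $12\cdot50\cdot72=43200$. Neither constant is optimized.

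\paragraph{Techniques.}
We keep the plan of~\cite{GT18}: truncate a good mechanism, confine the bait utilities on alternate pages to separated windows, reduce to two bait prices per page, and put expensive items back. The two-price reduction (Lemma~\ref{lem:two}) is theirs, as is the idea of bounding the height of the windows by the revenue of one page. We include proofs of both. The simplification comes from three changes.
\begin{enumerate}
\item \emph{The expensive price is found by counting.} To control the effect in Section~\ref{sec:example}, \cite{GT18} first treats spreading distributions. A further section then treats general distributions through conditional utility distributions, a doubling argument on tail probabilities, and a separate price for each page. We fix the buyer's values and note that each page spoils at most one price in an arithmetic progression. The distribution plays no part in this count.
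\item \emph{The windows are found by conditioning.} The central lemma of~\cite{GT18} separates a random increasing sequence by its medians. We instead freeze the utilities on every other page. The frozen numbers already form windows for the remaining pages, with no loss in probability.
\item \emph{One rule truncates the menu.} We call an item expensive if its price exceeds a fixed threshold, and cut the menu when these items exhaust a fixed revenue budget. The greedy buyer, the reduction to sequential posted pricing, and the factor-$2$ theorem are then not needed.
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

We use the formal model of~\cite[Section~2]{GT18}. The values $v_1,\ldots,v_m$ are drawn independently from a distribution $F$ with bounded support in $[0,\infty)$. The search cost is $\Delta\ge0$ and the page size is $k$, where we may assume $k\le m$. A \emph{mechanism} is a sequence of pages. Each page offers at most $k$ items at nonnegative prices $p_i$, and no item is offered twice.

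Let $u(t)$ be the largest utility $v_i-p_i$ on page $t$, and let $u(0)=0$. A maximum over an empty set is $-\infty$. The buyer starts on page $1$. Having reached page $t$, she \emph{passes} it and moves on if $u(t)\ge u(t-1)+\Delta$. When she fails to pass a page, or the pages run out, she buys the best offer she has seen, provided that its utility is nonnegative. Ties go to the higher price. We write $\rev(\mech)$ for her expected payment in $\mech$, and $\opt=\sup_{\mech}\rev(\mech)$.

For the computational statement, $F$ has a finite support $V$ and is given as a list of rational values and probabilities, and $\Delta$ is rational. Polynomial time means polynomial in $m$ and the bit length of these data.

\paragraph{Uniform Pricing.}
Let $q(p)=\prob{v_1\ge p}$. The best revenue from showing $n$ items together at one price is
\[
\U(n)=\max_{p\ge0}\ p\cdot\bigl(1-(1-q(p))^n\bigr),\qquad \U(0)=0.
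\]
The maximum is attained at a point of the support of $F$. In particular, $\U(k)$ is the revenue of a one-page mechanism in $\baitfamily$.

\begin{claim}
\label{cl:uniform}
The function $\U$ is nondecreasing and subadditive. If $np\,q(p)>0$, then
\[
\U(n)\ge\left(\frac1p+\frac1{np\,q(p)}\right)^{-1}.
\]
\end{claim}
\begin{proof}
At any fixed price, the probability of a sale is nondecreasing in $n$, and it is subadditive by the union bound. For the inequality, let $q=q(p)$. Since $(1-q)^n(1+nq)\le(1-q^2)^n\le1$, price $p$ sells with probability at least $nq/(1+nq)$.
\end{proof}

\section{Bait Mechanisms}
\label{sec:bait}

\begin{theorem}
\label{thm:main}
For i.i.d.\ values from any distribution $F$ with bounded support in $[0,\infty)$, there is a mechanism $\mech\in\baitfamily$ with $\opt\le2860\cdot\rev(\mech)$. If $F$ has finite support, such a mechanism can be computed in polynomial time.
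\end{theorem}

The proof passes through a menu in which only the baits have been priced.

\begin{definition}[Ladder]
A \emph{ladder} has $T\ge0$ pages, with at most $k$ items on each page and at most $m$ items in total. Each item is either a \emph{bait}, which has a nonnegative price, or a \emph{blank}, which has no price yet. Page $t$ has a nonempty \emph{window} $[a_t,b_t]$, where
\[
a_t\ge b_{t-1}+\Delta,\qquad b_0=0,
\]
and $b_T$ may be infinite. Let $\beta_t$ be the largest utility of a bait on page $t$, and let $\beta_0=0$. The \emph{risk} of page $t$ is $\eps_t=\prob{\beta_t\notin[a_t,b_t]}$, and the risk of the ladder is $\sum_t\eps_t$.
\end{definition}

We first extract a ladder with many blanks from a nearly optimal mechanism.

\begin{lemma}
\label{lem:ladder}
There is a ladder of risk at most $1/4$ whose number $\ell$ of blanks satisfies
\[
\opt\le110\cdot\bigl(2\U(\ell)+\U(k)\bigr).
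\]
\end{lemma}
\begin{proof}
Let $R=\opt$. If $R=0$, the empty ladder will do. Otherwise take a mechanism $\mech$ with $\rev(\mech)\ge0.99R$. Call an item expensive if its price exceeds $R/10$, and a bait otherwise. The baits earn at most $R/10$ in total. An expensive item priced $p$ earns at most $p\,q(p)$, which we call its \emph{weight}. So the total weight is at least $0.89R$.

Let page $T+1$ be the first page at which the cumulative weight exceeds $R/100$. Let $n$ be the number of expensive items on pages $1,\ldots,T+1$. The heaviest of them has a price $p>R/10$ with $np\,q(p)>R/100$, so Claim~\ref{cl:uniform} gives
\begin{equation}
\label{eq:many}
\U(n)\ge R/110.
\end{equation}

\emph{The baits usually carry the buyer past page $T$.}
Let $s$ be the probability that she passes the first $T$ pages. Fix any values on these pages for which she does, and let $x=u(T)\ge0$. The later pages, with all prices raised by $x$, form a mechanism in their own right. In that mechanism she stops on the same page as in $\mech$. If she buys a later item in $\mech$, its utility is at least $x$, so she also buys it at the raised price. Hence the later pages of $\mech$ have conditional expected revenue at most $R$. It follows that
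\[
0.99R\le R/10+R/100+sR,
\]
that is, $s\ge0.88$.

By the union bound, some expensive item on the first $T$ pages has nonnegative utility with probability at most $(R/100)/(R/10)=0.1$. If this does not happen and she passes all $T$ pages, then $u(1),\ldots,u(T)$ are nonnegative and so are attained by baits. Let $\beta_t$ be the best bait utility on page $t$ of $\mech$, with $\beta_0=0$. We have shown that the event
\[
E=\{\beta_t\ge\beta_{t-1}+\Delta\ \text{ for all } 1\le t\le T\}
\]
has probability at least $0.78>e^{-1/4}$.

\emph{Windows.}
Among the first $T$ pages, keep either the odd or the even ones, whichever contain more expensive items. Turn their $\ell$ expensive items into blanks. Then $n\le2\ell+k$, so \eqref{eq:many} and Claim~\ref{cl:uniform} give the stated bound on $\opt$.

By averaging, we can fix the numbers $\beta_t$ on the other pages so that the conditional probability of $E$ is still at least $e^{-1/4}$. Give each kept page $t$ the window
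\[
[\beta_{t-1}+\Delta,\ \beta_{t+1}-\Delta],
\]
reading $\beta_{T+1}$ as $\infty$. The fixed numbers are consistent with $E$, so the windows are nonempty and the first starts at $\Delta$ or above. Consecutive windows are $2\Delta$ apart. Thus the kept pages form a ladder. The event $E$ forces every kept $\beta_t$ into its window, and different pages are independent. Taking the product and the sum over the kept pages,
\[
e^{-1/4}\le\prod_t(1-\eps_t)\le e^{-\sum_t\eps_t}.\qedhere
\]
\end{proof}

Next we reduce the number of bait prices. This is Lemma~2 of~\cite{GT18}, with its convexity argument written as a linear program.

\begin{lemma}
\label{lem:two}
On a page of risk $\eps<1$, the baits can be replaced by at most as many baits, with at most two distinct prices, so that the risk for the same window is at most $2\eps$.
\end{lemma}
\begin{proof}
Let the window be $[a,b]$ and the bait prices be $p_1,\ldots,p_n$, where we may assume $n\ge2$. Put
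\[
f_i=\prob{v_i-p_i\le b},\qquad g_i=\prob{v_i-p_i<a},\qquad f=\prod_if_i,\qquad g=\prod_ig_i.
\]
Then $\eps=(1-f)+g$, and in particular $f>0$. If some $g_i=0$, keep only bait $i$, which has risk $1-f_i\le\eps$. Otherwise, maximize $\sum_i\lambda_i\ln f_i$ subject to
\[
\lambda\ge0,\qquad \sum_i\lambda_i=n,\qquad \sum_i\lambda_i\ln g_i=\ln g.
\]
The all-ones vector is feasible, so the optimum is at least $\ln f$. There are two equations, so an optimal vertex vanishes outside two coordinates. Label them $1$ and $2$ with $g_1\le g_2$. Use $\lceil\lambda_1\rceil$ baits priced $p_1$ and $\lfloor\lambda_2\rfloor=n-\lceil\lambda_1\rceil$ baits priced $p_2$. Then
\[
g_1^{\lceil\lambda_1\rceil}g_2^{\lfloor\lambda_2\rfloor}\le g_1^{\lambda_1}g_2^{\lambda_2}=g,
\qquad
f_1^{\lceil\lambda_1\rceil}f_2^{\lfloor\lambda_2\rfloor}\ge f_1\cdot f_1^{\lambda_1}f_2^{\lambda_2}\ge f^2.
\]
The new risk is at most $1-f^2+g\le2\eps$.
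\end{proof}

It remains to price the blanks. Consider a ladder with $T$ pages and $\ell\ge1$ blanks. Let $H=a_T$, let $p^*$ be an optimal price for $\U(\ell)$, and put
\[
p^{(j)}=p^*-H-j\Delta,\qquad j=1,\ldots,2T.
\]
When $p^{(j)}\ge0$, let $\mech_j$ be the mechanism obtained by pricing every blank at $p^{(j)}$ and removing the baits from the last page. The former blanks are its expensive items. The \emph{candidates} of the ladder are these mechanisms, together with the one-page mechanism of revenue $\U(k)$. If $\ell=0$, the latter is the only candidate.

\begin{lemma}
\label{lem:shift}
If a ladder has $\ell$ blanks and risk at most $3/5$, then its best candidate $\mech$ satisfies $\U(\ell)\le12.5\cdot\rev(\mech)$.
\end{lemma}
\begin{proof}
Assume $\ell\ge1$. With probability at least $2/5$, some bait on the last page of the ladder has utility at least $H$, and hence value at least $H$. A single page priced at $H$ therefore earns at least $2H/5$. Together with the spacing of the windows, this gives
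\begin{equation}
\label{eq:height}
T\Delta\le H\le2.5\cdot\U(k).
\end{equation}
If $p^*\le3H$, then $\U(\ell)\le p^*\le7.5\cdot\U(k)$ and we are done. So assume $p^*>3H$. Then $p^{(j)}\ge p^*-3H>0$ for every $j$.

Let $\pi$ be the probability that some blank has value at least $p^*$, so that $\U(\ell)=\pi p^*$. Let $A$ be the event that this happens and that $\beta_t\in[a_t,b_t]$ for all $t<T$. Baits and blanks have independent values, so $\prob{A}\ge2\pi/5$.

Fix a valuation profile in $A$, and let $y_t$ be the largest value of a blank on page $t$. Call an index $j$ \emph{spoiled} if
\begin{equation}
\label{eq:spoiled}
\beta_t-\Delta<y_{t-1}-p^{(j)}<\beta_t\qquad\text{for some }2\le t<T.
\end{equation}
The prices are spaced by $\Delta$, so each $t$ spoils at most one index. Hence at least half of the $2T$ indices are not spoiled. We show that for each such $j$ the buyer pays at least $p^{(j)}$ in $\mech_j$.
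\begin{itemize}
\item Suppose she reaches page $T$. Then she sees an expensive item of utility at least $p^*-p^{(j)}\ge H$, while every bait has utility at most $H$.
\item Suppose she stops on a page $t<T$. Then
\[
u(t-1)>u(t)-\Delta\ge\beta_t-\Delta\ge\beta_{t-1}.
\]
So $t\ge2$ and the best offer on page $t-1$ is expensive, which means $y_{t-1}-p^{(j)}=u(t-1)>\beta_t-\Delta$. Since \eqref{eq:spoiled} fails, this offer has utility at least $\beta_t$, the largest bait utility she has seen.
\end{itemize}
In both cases an expensive item has nonnegative utility and is among her best offers, so she pays at least $p^{(j)}$.

Averaging over profiles and over $j$, we obtain
\[
\rev(\mech)\ge\frac1{2T}\sum_{j=1}^{2T}\rev(\mech_j)\ge\frac{2\pi}5\cdot\frac12\cdot(p^*-3H)\ge\frac{\U(\ell)-3H}5.
\]
By \eqref{eq:height}, $\U(\ell)\le5\cdot\rev(\mech)+7.5\cdot\U(k)\le12.5\cdot\rev(\mech)$.
\end{proof}

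\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:two} to each page of the ladder from Lemma~\ref{lem:ladder}. The result is a ladder $L$ with $\ell$ blanks, risk at most $1/2$, and at most two bait prices per page.

Now take any ladder with at least $\ell$ blanks, risk at most $3/5$, and at most two bait prices per page; $L$ is one such ladder. Its best candidate $\mech$ belongs to $\baitfamily$. By Lemmas~\ref{lem:ladder} and~\ref{lem:shift} and the monotonicity of $\U$,
\[
\opt\le110\cdot\bigl(2\U(\ell)+\U(k)\bigr)\le110\cdot(25+1)\cdot\rev(\mech)=2860\cdot\rev(\mech).
\]

\medskip\noindent\textbf{Computations.}
Let $F$ have finite support $V$. We must find such a ladder and select its best candidate.

The \emph{shape} of a page with window $[a,b]$ consists of its width $w=b-a$, its number of blanks, and the \emph{thresholds} $c_i=p_i+a$ of its baits. In the notation of Lemma~\ref{lem:two}, $g_i=\prob{v_i<c_i}$ and $f_i=\prob{v_i-c_i\le w}$. So the risk depends only on the shape. A shape can be placed at any $a\le\min_ic_i$, since this is the condition for its prices to be nonnegative.

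On each page of $L$, keep $a$ fixed and make three changes. Delete the baits whose thresholds exceed $\max V$. Round the other thresholds up to points of $V$. Then round $w$ down to a point of $V-V=\{v-v':v,v'\in V\}$. These changes preserve $g$ and do not decrease $f$. Prices only rise and windows only shrink, so we still have a ladder of risk at most $1/2$. Each of its pages has a bait, since a page without one has risk $1$. It therefore suffices to consider the $O(|V|^4k^3)$ shapes with one or two distinct thresholds in $V$ and a nonnegative width in $V-V$.

Give a shape of risk $\eps$ the integer \emph{cost} $\lceil10m\eps\rceil$. As $L$ has at most $m$ pages, its total cost is at most $6m$. Conversely, every ladder of cost at most $6m$ has risk at most $3/5$. For $n,z\le m$ and $r\le6m$, let $D[n,z,r]$ be the least top endpoint $b_T$ of a ladder made of these shapes with $n$ items, $z$ blanks and cost $r$. Set it to $\infty$ if there is no such ladder. It is always best to place a page as low as possible, so $D[0,0,0]=0$ and, for $n\ge1$,
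\[
D[n,z,r]=\min_{\sigma:\ a_\sigma\le c_\sigma}(a_\sigma+w_\sigma),
\qquad\text{where }a_\sigma=D[n-n_\sigma,\,z-z_\sigma,\,r-r_\sigma]+\Delta.
\]
Here shape $\sigma$ has $n_\sigma\ge1$ items, $z_\sigma$ blanks, cost $r_\sigma$, width $w_\sigma$ and least threshold $c_\sigma$, and entries with a negative index are $\infty$. The table has $O(m^3)$ entries and is filled in polynomial time. Tracing back from a finite entry with the largest $z$ gives a ladder of the required kind.

Finally, this ladder has at most $2m+1$ candidates, and the revenue of each can be computed exactly. Order offers lexicographically by utility and then price. The best offer on a page takes at most $k|V|$ values, and its distribution function is a product over the items on the page. Once the buyer has passed page $t$, her best offer so far has utility $u(t)$. So the page number and the best offer so far form a Markov chain with polynomially many states, absorbed when she stops. One forward pass through this chain gives her expected payment.
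\end{proof}

\section{Open problems}
\label{sec:open}

Our mechanisms use one expensive price, but they may still use two bait prices on a page. Does one bait price per page suffice for a constant approximation? Lemma~\ref{lem:shift} applies to any ladder, so it would be enough to construct suitable ladders with one price per page.

Two questions of Gravin and Tang~\cite{GT18} are not settled here. One is to obtain a small approximation factor; we chose our thresholds to keep the arithmetic short. The other is to handle values that are independent but not identically distributed. The count of spoiled prices does not depend on the distribution, but the rest of the proof relies on the items being interchangeable.

\end{document}
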